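# Chirality Awareness by Archimedes' Theorem: A Short Proof for Axial Feature Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing polar and axial vector features lets an equivariant network distinguish a molecule from its mirror image. The chirality awareness theorem of Yang et al. (2026) quantifies this for Gaussian mixing weights. Its proof combines the Hanson–Wright inequality, Gaussian concentration and union bounds. In this work, we give a short proof that needs no concentration inequality. The mixed features are Gaussian vectors in $\mathbb R^3$, so Archimedes' hat-box theorem reduces the problem to integrating $1/u$. The proof gives the full theorem with explicit constants that do not depend on the network width. It also improves the failure probability to $O(\varepsilon\log(1/\varepsilon))$, which is the optimal order as $\varepsilon\to0$.

## 1. Introduction

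Natural proteins are built from L-amino acids, so a model that designs D-peptide binders has to tell the two mirror forms of a residue apart. The invariant outputs of an $E(3)$-equivariant network cannot do this. Yang et al. (2026) address the problem by *axial feature injection* (AFI), a linear mixing of vector channels of opposite parity. Their main theorem states that, for random mixing weights, the latent codes of a structure and its inversion are separated by an explicit margin (their Theorem 3.1, formalized as Theorem B.8 and Corollary B.9).

Their proof works in the $K$-dimensional space of mixing weights. It bounds the margin below by a ratio, then controls the numerator and the denominator by separate concentration inequalities. However, each weight vector affects the output only through a vector in $\mathbb R^3$. We work with these two vectors directly and treat the ratio as a whole. Our contributions are:

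(1) We prove the chirality awareness theorem from one elementary lemma about random directions in $\mathbb R^3$.

(2) We obtain the stated margin for every width $K$, with explicit constants. The original argument loses a factor $\sqrt K$, which it proposes to absorb by normalizing the weights.

(3) We obtain from the same estimate a failure probability that vanishes with the margin, at the optimal rate.

## 2. Related Works

**Chirality aware models.** Reflection-sensitive features appear in GCPNet (Morehead & Cheng, 2024), Rem3Di (Wedig et al., 2026) and ChiDeK (Shi et al., 2026). GSF-$\chi$ (Xie et al., 2026) and ChiVI (2026) come with algebraic mirror-separation statements for their own architectures. For the probabilistic AFI bound, the only earlier proof we know is that of Yang et al. (2026). We keep two of its ideas: the difference-of-squares inequality of their Lemma B.5, rederived below in one line, and conditioning on one argument of a bilinear form.

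**Small-ball bounds in norm estimation.** Bounding $\|M\eta\|$ below by the component of a random unit vector $\eta$ along a top singular direction is a classical device (Dixon, 1983), and we use it in Lemma A.4. For Gaussian bilinear forms, a small-ball bound of order $\varepsilon\log(1/\varepsilon)$ follows from Bujanović & Kressner (2021, Theorem 2.2), whose proof uses Fourier inversion. That bound concerns only the numerator of our ratio, and we do not use it.

**Archimedes' theorem in probability.** Passing between uniform points on $S^2$ and uniform variables on an interval is a standard technique for Khinchin-type inequalities (König & Kwapień, 2001; Chasapis et al., 2021). We apply the same correspondence to the directions of the mixed features.

## 3. Method

### 3.1. Preliminary

Fix a structure $X$, a node and an output channel. We collect the $K$ polar and $K$ axial channels at that node as the columns of matrices $v,a\in\mathbb R^{3\times K}$. The inversion $X\mapsto-X$ sends $(v,a)$ to $(-v,a)$. Given mixing weights $A,B\in\mathbb R^K$, set
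$$
p=vA,\qquad q=aB .
$$
The AFI feature is $\widetilde v(X)=p+q$, and hence $\widetilde v(-X)=-p+q$. The latent code is $c(X)=\varphi([H(X),\|\widetilde v(X)\|])$, where $H$ is inversion invariant and $\varphi$ is a readout network. The inputs of $\varphi$ at $X$ and $-X$ therefore differ by the *discrepancy*
$$
\Delta=\big|\,\|p+q\|-\|p-q\|\,\big| .
$$

### 3.2. Chirality awareness by separating radii from directions

Under the assumptions of Yang et al. (2026), we prove the following. The formal statements and complete proofs are Theorem A.5 and Corollary A.6.

**Theorem 3.1** (Chirality awareness, informal). *Suppose that the weights are Gaussian, the features are bounded and non-degenerate, and the readout is coercive. Then there is an explicit $c_W>0$ such that, for every $\varepsilon\in(0,1)$,*
$$
\|c(X)-c(-X)\|\ge c_W\,\varepsilon
$$
*with probability at least $1-\kappa\varepsilon\log\frac{e}{\kappa\varepsilon}$, where $\kappa=\sqrt{3/(8\pi)}<0.35$. This probability is at least the one stated by Yang et al.*

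The idea is to write $p$ and $q$ as linear images of standard Gaussian vectors in $\mathbb R^3$, and to split each of those into a radius and a direction. Then $\Delta$ is bounded below by a ratio whose numerator depends only on the directions and whose denominator depends only on the radii. In particular, the two are independent. Archimedes' theorem gives a small-ball bound for the numerator that is affine in the threshold, so we need only the mean of the denominator.

In this way the hat-box theorem replaces the Hanson–Wright inequality, and the integral $\int_0^\infty re^{-r^2/2}\,dr=1$ replaces Gaussian concentration. No union bound is needed to join the two estimates.

### 3.3. Limits of the guarantee

The logarithm in Theorem 3.1 cannot be removed in general.

**Proposition 3.2** (Optimal rate). *There are features and weights satisfying Assumptions A.1–A.3, and a constant $b>0$, such that $\mathbb P(\Delta\le t)\ge b\,t\log(e/t)$ for all $t\in(0,1)$.*

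*Proof.* Take $K=2$, $v=(e_1,e_2)$, $a=(e_1,0)$ and standard Gaussian weights. Then $v^\top a\neq0$, $p=(A_1,A_2,0)$ and $q=(B_1,0,0)$. Since $\|p\pm q\|\ge|A_2|$,
$$
\Delta=\frac{4|A_1B_1|}{\|p+q\|+\|p-q\|}\le\frac{2|A_1B_1|}{|A_2|}.
$$
On $[0,1]^2$, the pair $(|A_1|,|B_1|)$ has density at least $2/(\pi e)$, and the region $\{xy\le t\}$ has area $t\log(e/t)$. By independence, the claim holds with $b=\frac{2}{\pi e}\,\mathbb P(|A_2|\ge2)$. ∎

Like Theorem B.8 of Yang et al., our result is stated for Gaussian weights. They also comment that their argument carries over to sub-Gaussian weights. We do not claim such an extension, and a vanishing failure probability is impossible in that generality. Indeed, with $v=(e_1,e_1)$, $a=(e_1,0)$ and independent random signs as weights, we have $p=0$ with probability $1/2$, and then $\Delta=0$. Bujanović & Kressner (2021, Section 2.4) note the same obstruction for norm estimation.

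## 4. Conclusion and Discussion

We have derived the chirality awareness theorem from polar coordinates in $\mathbb R^3$ and Archimedes' theorem. The effective-rank assumption plays no part in the estimate, and serves only to put the result in its original form. As in the original theorem, the guarantee concerns a single layer with random weights, and coercivity of the readout is a hypothesis. Trained networks are outside its scope.

## A. Theory Details

### A.1. Setup and notation

As in Section 3.1, the matrices $v,a\in\mathbb R^{3\times K}$ are fixed, $p=vA$, $q=aB$ and $\Delta=\big|\|p+q\|-\|p-q\|\big|$. The following are Assumptions B.2–B.4 of Yang et al. (2026) in matrix notation.

**Assumption A.1** (Gaussian weights). $A\sim\mathcal N(0,\sigma_A^2I_K)$ and $B\sim\mathcal N(0,\sigma_B^2I_K)$ are independent, with $\sigma_A,\sigma_B>0$.

**Assumption A.2** (Bounded features). $\|v\|_F\le S_v$ and $\|a\|_F\le S_a$.

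**Assumption A.3** (Non-degeneracy). The matrix $C=v^\top a$ satisfies $\|C\|_F\ge\tau>0$ and $\|C\|_F^2/\|C\|_{\mathrm{op}}^2\ge r_0\ge1$.

Note that $r_0\le\operatorname{rank}C\le3$. We use two classical facts.

- *Polar coordinates.* A standard Gaussian vector in $\mathbb R^3$ is a product $\rho\theta$ of independent factors, where $\theta$ is uniform on $S^2$ and $\rho>0$ has density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$. In particular, $\mathbb E[1/\rho]=\sqrt{2/\pi}$.
- *Archimedes' hat-box theorem.* If $\theta$ is uniform on $S^2$ and $y\ne0$, then $|\langle\theta,y\rangle|$ is uniform on $[0,\|y\|]$. This holds because the area element of $S^2$, in terms of height $z$ and longitude $\alpha$, is $dz\,d\alpha$.

### A.2. Chirality awareness with AFI

**Lemma A.4** (Two random directions). *Let $\theta,\eta$ be independent and uniform on $S^2$, and let $M\in\mathbb R^{3\times3}$ be nonzero. For all $x,\lambda\ge0$,*
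$$
\mathbb P\big(|\theta^\top M\eta|\le x\|M\|_{\mathrm{op}}\big)\le\lambda x+e^{-\lambda}.
$$

*Proof.* Rescale so that $\|M\|_{\mathrm{op}}=1$, and choose a unit vector $w$ with $\|M^\top w\|=1$. Then $U=|w^\top M\eta|$ is at most $\|M\eta\|$, and $U$ is uniform on $[0,1]$ by Archimedes' theorem. By the same theorem, given $\eta$, the variable $|\theta^\top M\eta|$ is uniform on $[0,\|M\eta\|]$. The event therefore has conditional probability at most $\min(1,x/U)$, and
$$
\mathbb E\min(1,x/U)\le\int_0^{e^{-\lambda}}du+\int_{e^{-\lambda}}^1\frac xu\,du=e^{-\lambda}+\lambda x. \qquad ∎
$$

**Theorem A.5** (Chirality awareness, discrepancy). *Under Assumptions A.1–A.3, put*
$$
\gamma=\frac{\sigma_A\sigma_B\,\tau}{2(\sigma_AS_v+\sigma_BS_a)},\qquad \kappa=\sqrt{\frac3{8\pi}} .
$$
*For all $\varepsilon>0$ and $\lambda\ge0$,*
$$
\mathbb P(\Delta\le\gamma\varepsilon)\le\lambda\kappa\varepsilon+e^{-\lambda}. \tag{1}
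$$
*In particular, for $\varepsilon\in(0,1)$,*
$$
\mathbb P(\Delta\le\gamma\varepsilon)\ \le\ \kappa\varepsilon\log\frac e{\kappa\varepsilon}\ \le\ \frac2{\sqrt\pi}\,\varepsilon+e^{-r_0}. \tag{2}
$$
*Without AFI, that is, with $B\equiv0$, we have $\Delta=0$.*

*Proof.* **Step 1 (Pass to three dimensions).** The vectors $p,q$ are independent centered Gaussians in $\mathbb R^3$. Their covariance matrices have the symmetric square roots $F=\sigma_A(vv^\top)^{1/2}$ and $G=\sigma_B(aa^\top)^{1/2}$, which may be singular. Since $\Delta$ depends only on $(p,q)$, we may take
$$
p=\rho\,F\theta,\qquad q=\rho'\,G\eta,
$$
where $\rho\theta$ and $\rho'\eta$ are independent standard Gaussians in $\mathbb R^3$, written in polar coordinates. By Assumption A.2, $\|p\|\le\rho\,\sigma_AS_v$ and $\|q\|\le\rho'\sigma_BS_a$. The $3\times3$ matrix $M=FG$ satisfies
$$
3\|M\|_{\mathrm{op}}^2\ge\|M\|_F^2=\operatorname{tr}(F^2G^2)=\sigma_A^2\sigma_B^2\|v^\top a\|_F^2\ge(\sigma_A\sigma_B\tau)^2. \tag{3}
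$$

**Step 2 (Separate radii from directions).** By the difference of squares and the triangle inequality,
$$
4|\langle p,q\rangle|=\Delta\,\big(\|p+q\|+\|p-q\|\big)\le2\Delta\,\big(\|p\|+\|q\|\big).
$$
Dividing by $4\rho\rho'$ gives
$$
|\theta^\top M\eta|\le\Delta\cdot D,\qquad D:=\frac12\Big(\frac{\sigma_AS_v}{\rho'}+\frac{\sigma_BS_a}{\rho}\Big).
$$

**Step 3 (Average over the radii).** The event $\Delta\le\gamma\varepsilon$ thus forces $|\theta^\top M\eta|\le\gamma\varepsilon D$. Since $D$ is independent of $(\theta,\eta)$, we may apply Lemma A.4 conditionally on $D$ and take expectations:
$$
\mathbb P(\Delta\le\gamma\varepsilon)\le\lambda\varepsilon\,\frac{\gamma\,\mathbb E D}{\|M\|_{\mathrm{op}}}+e^{-\lambda}.
$$
By $\mathbb E[1/\rho]=\mathbb E[1/\rho']=\sqrt{2/\pi}$ and (3),
$$
\frac{\gamma\,\mathbb ED}{\|M\|_{\mathrm{op}}}=\sqrt{\frac2\pi}\;\frac{\sigma_A\sigma_B\tau}{4\|M\|_{\mathrm{op}}}\le\sqrt{\frac2\pi}\;\frac{\sqrt3}{4}=\kappa .
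$$
This proves (1).

For $\varepsilon\in(0,1)$, the right side of (1) is minimized at $\lambda=\log(1/(\kappa\varepsilon))$, where it equals the middle term of (2). At $\lambda=3$ it is at most the last term of (2), because $3\kappa=\sqrt{27/(8\pi)}<2/\sqrt\pi$ and $r_0\le3$. Finally, $B\equiv0$ gives $q=0$ and hence $\Delta=0$. ∎

**Corollary A.6** (Chirality awareness, formal). *Suppose also that the readout is $\mu$-coercive in the sense of Yang et al., namely $\|c(X)-c(-X)\|\ge\mu\Delta$ for a constant $\mu>0$. Put $c_W=\mu\gamma$. Then for every $\varepsilon\in(0,1)$,*
$$
\mathbb P\big(\|c(X)-c(-X)\|\ge c_W\varepsilon\big)\ \ge\ 1-\kappa\varepsilon\log\frac e{\kappa\varepsilon}\ \ge\ 1-\frac2{\sqrt\pi}\,\varepsilon-e^{-r_0}.
$$

*Proof.* The event contains $\{\Delta>\gamma\varepsilon\}$, so (2) applies. ∎

**Remark A.7** (Comparison with the original statement). Theorem B.8 of Yang et al. asserts, for absolute constants $c_0,c_1>0$ (they write $c$ for $c_1$), that
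$$
\Delta\ge\frac{c_0\,\varepsilon\,\sigma_A\sigma_B\tau}{\sigma_AS_v+\sigma_BS_a}
\quad\text{with probability at least}\quad
1-\Big(\frac2{\sqrt\pi}\varepsilon+2e^{-c_1r_0}+2e^{-K/2}\Big),
$$
and names the value $c_0=1/2$. Inequality (2) gives this for every $K$ with $c_0=1/2$ and $c_1=1$, and the term $2e^{-K/2}$ is not needed. Corollary A.6 likewise gives their Corollary B.9. Applying (1) at $2\varepsilon$ with $\lambda=3/2$ shows that $c_0=1$, $c_1=1/2$ is also admissible.

An explicit value of $c_1$ matters here. Since $r_0\le3$, the displayed probability bound is empty whenever $c_1\le(\log2)/3$. The first bound in (2) is below $1$ for every $\varepsilon\in(0,1)$, and at $\varepsilon=0.01$, for example, it is below $0.024$.
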